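# Uncorrected Contrastive Divergence is One Parameter Away from Instability, Unless the Data are Gaussian

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive divergence (CD) can be derived from a game in which a Markov chain must become indistinguishable from its time reversal. In practice, CD is often run with uncorrected Langevin dynamics, and its update then vanishes as soon as the chain is stationary, whether or not it is reversible. In this paper, we show that the missing reversibility decides whether this equilibrium is stable. We first show that an equilibrium exists precisely when the Langevin noise can be deconvolved from the data, and that one is then given by an optimal transport potential. Our main result is that for non-Gaussian data, any model in which a smooth equilibrium is stable can be enlarged by one parameter so that the equilibrium becomes unstable under every preconditioner. This holds in every dimension and for arbitrarily small steps. For CD-1 it needs no further assumption on the data, and for CD-$k$ sub-Gaussian tails suffice. Consequently, stability in all models, reversibility of the learned chain, and Gaussianity of the data are equivalent.

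## 1 Introduction

Energy based models are commonly trained by contrasting data samples with samples from a Markov chain, as in contrastive divergence (CD) (Hinton, 2002). In continuous spaces the chain is usually a discretization of Langevin dynamics, often with no rejection step (Du & Mordatch, 2019; Nijkamp et al., 2019). Such a chain does not preserve the model distribution (Roberts & Tweedie, 1996).

The theory of CD mostly concerns chains that do preserve it. This is the setting of the classical counterexamples (MacKay, 2001; Sutskever & Tieleman, 2010) and of the convergence guarantees for exponential families (Jiang et al., 2018; Glaser et al., 2024). Less is known about inexact chains. Nijkamp et al. (2019) add noise to the data, noting that their estimating equation may otherwise have no solution. A recent preprint (arXiv:2612.50291, App. F.3) assumes that a discrete Langevin chain preserves the data distribution, and bounds the resulting score error. To our knowledge, it has not been determined when such a chain exists or when training is attracted to it.

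Our starting point is the work of Yair & Michaeli (2021), who derived CD from the task of classifying the direction of time in the chain. Their derivation yields a reweighting that corrects inexact chains (see also Olmin et al., 2024). They remark that their game demands more than the classical one: the chain must be time-symmetric, and not only stationary. For a reversible sampler and a correct model, both properties hold together. For uncorrected Langevin dynamics they come apart. This raises a question. *Can uncorrected CD rest stably at a chain that preserves the data but still has an arrow of time?*

In this paper, we show that such a rest is always fragile. The learned chain is irreversible whenever the data are not Gaussian, and one additional feature then suffices to destabilize it. Smaller steps and longer chains do not remove the effect, whereas either standard correction does. The proof shows that stability would force the Langevin drift to extend to an entire function along every line, with growth so slow that the drift must be affine.

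Along the way, we find the exact step size above which uncorrected CD has no equilibrium, and we identify an equilibrium for every smaller step.

## 2 Background

### 2.1 CD with Langevin Dynamics

Let $p$ be the data distribution on $\mathbb R^d$. An *energy* is a locally Lipschitz function $U$, with $\nabla U$ set to zero where it is undefined. We do not require $e^{-U}$ to be integrable. Fix a step size $\sigma>0$ and put $h=\sigma^2/2$. The uncorrected chain is

$$X_0\sim p,\qquad X_{j+1}=T(X_j)+\sigma Z_{j+1},\qquad T(x)=x-h\nabla U(x),$$

where the $Z_j$ are independent copies of $Z\sim\mathcal N(0,I)$. Write $G_sf(x)=\mathbb E f(x+sZ)$ and $G=G_\sigma$, so that the transition operator is $Qf=(Gf)\circ T$. We will use the standard facts

$$\nabla G_sf(x)=s^{-1}\mathbb E[Zf(x+sZ)],\qquad \|\nabla G_sf\|_\infty\le s^{-1}\|f\|_\infty. \tag{1}$$

For a signed measure $\nu$, we write $\nu(f)=\int f\,d\nu$, $(\nu Q)(f)=\nu(Qf)$, and $\|\nu\|=\sup_{|f|\le1}|\nu(f)|$.

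A *feature* is a bounded, real $C^1$ function with bounded gradient. A *model* around $U$ is a family $U_\theta=U+\theta\cdot g$, where $g=(g_1,\dots,g_n)$ consists of features with linearly independent gradients. Let $Q_\theta$ be the transition operator of $U_\theta$. CD-$k$ runs this chain for $k$ steps and updates $\theta\leftarrow\theta+\eta\,(g(X_k)-g(X_0))$. With a symmetric positive definite preconditioner $\Lambda$, its mean dynamics are

$$\dot\theta=\Lambda F(\theta),\qquad F(\theta)=p(Q_\theta^kg)-p(g).$$

We call $U$ an *equilibrium* if $F(0)=0$ in every model around it, that is, if $pQ^k=p$. An equilibrium is *stable* for a given model and preconditioner if all eigenvalues of $\Lambda DF(0)$ have negative real part. It is *unstable* if some eigenvalue has positive real part.

### 2.2 The Two Corrections

For comparison, we first check that neither correction lets the true density repel the parameters. Suppose that $p$ is smooth and positive, and let $p_\theta\propto p\,e^{-\theta u}$ for a single feature $u$. Put $\Delta=u(X_k)-u(X_0)$.

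Metropolis-Hastings rejection replaces $Q_\theta$ by a kernel $\Pi_\theta$ that preserves $p_\theta$. The mean update then equals $(p-p_\theta)(\Pi_\theta^ku-u)$, whose derivative at zero is $-\frac12\mathbb E\Delta^2\le0$. Note that this calculation does not use reversibility.

The adjusted CD of Yair & Michaeli (2021) keeps $Q_\theta$ and multiplies $\Delta$ by $\alpha=\operatorname{sigmoid}(\ell-\theta\Delta)$. Here $\ell$ is the log-ratio between the densities of the reversed chain and the forward chain. Since $\Delta$ changes sign under reversal, $\mathbb E[\operatorname{sigmoid}(\ell)\Delta]=0$. Since the sigmoid is increasing, it follows that $\theta\,\mathbb E[\alpha\Delta]\le0$.

## 3 CD Without a Correction

In Sec. 3.1 we locate the equilibria, and in Sec. 3.2 we linearize the update around them. Section 3.3 contains the main result, which Sec. 3.4 extends to the limit of long chains.

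### 3.1 Locating the Equilibrium

Let $\sigma_*$ be the supremum of all $s\ge0$ for which $\hat p(\xi)e^{s^2|\xi|^2/2}$ is a characteristic function. It measures how much white noise the data contain. It is finite, and it is attained by Lévy's continuity theorem. Thus a distribution $\mu$ with

$$p=\mu*\mathcal N(0,\sigma^2I)$$

exists exactly when $\sigma\le\sigma_*$, and it is then unique.

**Observation 1.** *The equilibria do not depend on $k$, and they exist if and only if $\sigma\le\sigma_*$. They are the energies whose map $T$ pushes $p$ forward to $\mu$. Up to an additive constant, exactly one of them makes $|x|^2/2-hU$ convex, namely*

$$U_*(x)=\big(|x|^2-2\phi(x)\big)/\sigma^2,$$

*where $\nabla\phi$ is the Brenier map from $p$ to $\mu$. If $\sigma<\sigma_*$, then $U_*$ is smooth.*

*Proof.* The kernel $Q^k$ has a positive density, so it has at most one invariant distribution. If $pQ^k=p$, then $pQ$ is also invariant, and hence $pQ=p$. This equation reads $(T_\#p)*\mathcal N(0,\sigma^2I)=p$, which means that $\sigma\le\sigma_*$ and $T_\#p=\mu$.

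By Brenier (1991) and McCann (1995), an absolutely continuous distribution can be pushed to any other by the gradient of a convex function $\phi$, and this gradient is unique almost everywhere. When $\sigma\le\sigma_*$, the density of $p$ is positive, so $\phi$ is finite everywhere and unique up to a constant. Finally, $\phi$ is smooth when both distributions have smooth positive densities on $\mathbb R^d$ (Cordero-Erausquin & Figalli, 2019), as they do when $\sigma<\sigma_*$. ∎

At equilibrium, therefore, the drift is a denoiser whose output has exactly the clean distribution. Denoising by optimal transport is an existing idea (García Trillos & Sen, 2023; Liang et al., 2024), and Hyvärinen (2024) showed that the Langevin drift of the true density performs approximate denoising. Above the threshold, the parameters can be forced to diverge.

**Observation 2.** *If $\sigma>\sigma_*$, there are a feature $u$ and $\delta>0$ such that $p(Q^ku)-p(u)\ge\delta$ for every energy and every $k$. Thus, in any model with $u=a\cdot g$, the dynamics $\dot\theta=\Lambda F(\theta)$ satisfy $\frac{d}{dt}\,a^\top\Lambda^{-1}\theta\ge\delta$ at all times.*

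*Proof.* By Bochner's theorem, $\psi(\xi)=\hat p(\xi)e^{h|\xi|^2}$ is not positive definite. So there are finitely many $c_j,\xi_j$ with $\sum_{j,l}c_j\bar c_l\psi(\xi_j-\xi_l)=-\delta<0$. Take

$$u(x)=\sum_{j,l}c_j\bar c_l\,e^{h|\xi_j-\xi_l|^2}e^{i(\xi_j-\xi_l)\cdot x}.$$

Then $p(u)=-\delta$, while $Gu=|\sum_jc_je^{i\xi_j\cdot x}|^2\ge0$. Hence $Q^ku\ge0$. ∎

### 3.2 Linearizing the Update

From now on $U$ is an equilibrium. For a feature $u$, define the signed measure

$$\nu_u(f)=h\,\mathbb E\big[\nabla u(X_0)\cdot(\nabla Gf)(T(X_0))\big]=\tfrac\sigma2\,\mathbb E\big[(\nabla u(X_0)\cdot Z_1)f(X_1)\big]. \tag{2}$$

Its total mass is zero. Since $X_1\sim p$, the Cauchy-Schwarz inequality gives

$$|\nu_u(f)|\le\tfrac\sigma2\|\nabla u\|_{L^2(p)}\|f\|_{L^2(p)}. \tag{3}$$

Put $S=I+Q+\dots+Q^{k-1}$, $B(u,v)=\nu_u(Sv)$, and $H=G_{\sigma/\sqrt2}$. Constants $C$ may change from line to line, and may depend on $p,U,\sigma,k$ and the model.

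**Observation 3.** *In every model, $DF(0)=-M^\top$, where $M_{ij}=B(g_i,g_j)$. Moreover, for all features $u,v$,*

$$|B(u,v)|\le C\,\|\nabla u\|_\infty\|Hv\|_\infty. \tag{4}$$

*Proof.* We have $Q_\theta f=(Gf)\circ(T-h\sum_i\theta_i\nabla g_i)$, and each derivative of $Gf$ is bounded by a multiple of $\|f\|_\infty$. Hence $Q_\theta$ is smooth in $\theta$ as an operator on bounded functions, and $p\,\partial_iQ_\theta=-\nu_{g_i}$ at $\theta=0$. The product rule and $pQ=p$ give $\partial_iF_j(0)=-\nu_{g_i}(Sg_j)$.

Since $G=H^2$, we have $\|\nabla Gv\|_\infty\le\sqrt2\sigma^{-1}\|Hv\|_\infty$ and $\|Q^jv\|_\infty\le\|Hv\|_\infty$ for $j\ge1$. Inserting these bounds into (2) and (3) proves (4). ∎

To see how $B(u,u)$ can be negative, take $k=1$ and the ripple $u=\cos(\omega\cdot x+b)$. The average of $B(u,u)$ over the phase $b$ is

$$\tfrac h2|\omega|^2e^{-h|\omega|^2}\,\mathbb E\cos\big(h\,\omega\cdot\nabla U(X_0)\big).$$

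The ripple pushes the chain at $X_0$, but its effect is measured around $T(X_0)$. If these points are half a period apart, the update amplifies the ripple. We next show that some feature is amplified for every non-Gaussian distribution, although it need not be a single ripple.

### 3.3 From Stability to Reversibility

In this section, if $k\ge2$ we assume that $p$ is sub-Gaussian, meaning that $\mathbb E e^{b|X_0|^2}<\infty$ for some $b>0$.

**Observation 4 (main result).** *Let $U$ be a $C^1$ equilibrium, and suppose that $p$ is not Gaussian. Then $U$ is unstable in some one-parameter model. Moreover, if $U$ is stable in a model $(g_1,\dots,g_n)$ for some preconditioner, then there is a feature $u$ such that $U$ is unstable in the model $(g_1,\dots,g_n,u)$ for every preconditioner.*

The enlarged model still contains a chain that preserves the data exactly, so the failure is not caused by a lack of capacity. The statement also covers all $C^1$ equilibria, and not only $U_*$.

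The proof exploits the asymmetry of (4), where the noise smooths the second argument of $B$ but not the first. Say that a function of $\omega\in\mathbb R^d$ has *Gaussian decay* if it is bounded by $Ce^{-c|\omega|^2}$ for some $c>0$. We use four lemmas, proved in Apps. A–D. The first says that a nonnegative form must smooth both arguments.

**Lemma 1.** *Let $\beta$ be a bilinear form on features that satisfies (4) and $\beta(u,u)\ge0$ for all $u$. For $u_\omega=\cos(\omega\cdot x)$ or $\sin(\omega\cdot x)$, the quantity $\sup_{\|v\|_\infty\le1}|\beta(u_\omega,v)|$ has Gaussian decay.*

**Lemma 2.** *Let $u_\omega$ be features with $\|\nabla u_\omega\|_\infty\le C|\omega|$. If $\|\nu_{u_\omega}S\|$ has Gaussian decay, then so does $\|\nu_{u_\omega}\|$.*

In the next lemma, $e_\omega(x)=e^{i\omega\cdot x}$ and (2) is extended bilinearly to complex functions.

**Lemma 3.** *Let $U$ be a $C^1$ equilibrium, and let $W$ be a subspace of finite codimension in the bounded continuous complex functions. Suppose there is $c>0$ such that every $w\in W$ satisfies $|\nu_{e_\omega}(w)|\le C_we^{-c|\omega|^2}$ for all $\omega$. Then $T$ is affine.*

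**Lemma 4.** *If the map $T$ of an equilibrium is affine, then $p$ is Gaussian.*

*Proof of Observation 4.* Stability implies $\det M>0$. The first assertion is the case $n=0$, with $\det M=1$. Define

$$\tilde u=u-\sum_{i,j}B(u,g_i)(M^{-1})_{ij}\,g_j,\qquad \beta(u,v)=B(\tilde u,v).$$

By the Schur complement formula, the matrix $M'$ of the enlarged model has determinant $\beta(u,u)\det M$. Suppose that $\beta(u,u)<0$. Then $M'$ is invertible, so the gradients of the $n+1$ features are independent. For every $\Lambda$, the real matrix $\Lambda M'^\top$ has a negative determinant, and therefore a negative eigenvalue. This is the claimed instability.

It remains to rule out that $\beta(u,u)\ge0$ for all features. By (4), $\|\nabla\tilde u\|_\infty\le C\|\nabla u\|_\infty$, so $\beta$ also satisfies (4). Features bounded by one suffice to compute the norm of a measure. Hence Lemma 1 shows that $\|\nu_{\tilde u_\omega}S\|$ has Gaussian decay, for both the cosine and the sine. By Lemma 2, so does $\|\nu_{\tilde u_\omega}\|$. On the subspace

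$$W=\{w:\nu_{g_1}(w)=\dots=\nu_{g_n}(w)=0\},$$

the measures $\nu_{u_\omega}$ and $\nu_{\tilde u_\omega}$ agree. Lemma 3 now shows that $T$ is affine, and Lemma 4 shows that $p$ is Gaussian. This is a contradiction. ∎

The destabilizing feature does not require exact tuning. Since $Q$ is a contraction on $L^2(p)$, (3) shows that $\beta$ is continuous in the norm $\|u\|_{L^2(p)}+\|\nabla u\|_{L^2(p)}$. The condition $\beta(u,u)<0$ is therefore open in this norm. Networks with one hidden tanh layer are dense in it (Hornik, 1991), so $u$ can be taken to be such a network.

We can now answer the question of the introduction (see proof in App. D).

**Observation 5.** *Let $\sigma<\sigma_*$ and $U=U_*$. The following are equivalent.*

1. *$U_*$ is stable in every model, for every preconditioner.*
2. *There is no one-parameter model in which $U_*$ is unstable.*
3. *The chain $(X_0,\dots,X_k)$ has the same law as its time reversal.*
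4. *$p$ is Gaussian.*

Thus, although uncorrected CD never evaluates the time-reversal discriminator, it is stable in all models exactly when the best such discriminator is at chance level.

### 3.4 Chains That are Run to Convergence

As $k$ grows, CD approaches the usual implementation of maximum likelihood with an uncorrected sampler. One might hope that the instability fades in this limit. It does not, even when the chain mixes geometrically.

**Observation 6.** *Let $U$ be a $C^1$ equilibrium and let $p$ be non-Gaussian. Suppose that $\mu$ satisfies a Poincaré inequality, $\operatorname{Var}_\mu f\le\Gamma\,\mathbb E_\mu|\nabla f|^2$. Then there are a single one-parameter model and $\delta>0$ such that $F'(0)\ge\delta$ for all sufficiently large $k$.*

The inequality holds whenever $\mu$ is a compactly supported distribution convolved with a nondegenerate Gaussian (Bardet et al., 2018).

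*Proof.* By (1) and Bessel's inequality, $\sigma^2|\nabla Gf|^2\le G(f^2)-(Gf)^2$. For bounded $f$ with $p(f)=0$, this gives

$$\|Qf\|^2_{L^2(p)}=\operatorname{Var}_\mu(Gf)\le\Gamma\sigma^{-2}\big(\|f\|^2_{L^2(p)}-\|Qf\|^2_{L^2(p)}\big).$$

So $Q$ contracts such functions by the factor $\rho=\sqrt{\Gamma/(\Gamma+\sigma^2)}<1$. Since $\nu_u$ annihilates constants, (3) yields

$$|\nu_u(Q^jv)|\le\tfrac\sigma2\rho^{j-1}\|\nabla u\|_\infty\|Hv\|_\infty,\qquad j\ge1.$$

Hence $\lambda_u=\sum_{j\ge0}\nu_uQ^j$ converges in norm, and $B_\infty(u,v)=\lambda_u(v)$ satisfies (4). Also $\nu_u=\lambda_u(I-Q)$, so $\|\nu_u\|\le2\|\lambda_u\|$. If $B_\infty(u,u)$ were nonnegative for all $u$, this inequality and Lemmas 1, 3 and 4 would make $p$ Gaussian. So some feature has $B_\infty(u,u)<0$, and in its model $F'(0)\to-B_\infty(u,u)>0$ as $k\to\infty$. ∎

## 4 Two Toy Examples

We illustrate the threshold and the instability by direct calculation.

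First consider the spiral of Yair & Michaeli (2021). Its noise has standard deviation $0.05$ in the plane of the spiral and $0.01$ in the other eight directions, so $\sigma_*=0.01$. Above this step size there is no equilibrium, and below it Observations 4–6 apply. The best step size they report is $0.0075$ without a correction and $0.0125$ with either correction, and they report divergence of CD at large steps. These findings are consistent with the threshold, although our results do not describe the trajectory of their particular network.

The second example shows that an unstable feature need not oscillate rapidly. Let $p=\frac12\mathcal N(-1,1)+\frac12\mathcal N(1,1)$ and $\sigma=k=1$. Then $\mu$ is uniform on $\{\pm1\}$, $T(x)=\operatorname{sign}x$, and $U_*=(|x|-1)^2$. Perturb the energy by the double well $u=x^4/4-ax^2/2$. Now $F$ is a polynomial in $\theta$, and $(Gu)'(\pm1)=\pm(4-a)$. Therefore

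$$F'(0)=\tfrac12(4-a)\big(a\,\mathbb E|X_0|-\mathbb E|X_0|^3\big).$$

Since $\mathbb E|X_0|\approx1.167$ and $\mathbb E|X_0|^3\approx4.183$, the equilibrium is unstable for $3.6\le a<4$. By (3), it remains so if $u$ is cut off smoothly far from the origin.

## 5 Conclusion

Omitting the correction from Langevin CD is usually regarded as a source of bias. We showed that it also affects whether an equilibrium exists and whether it attracts. Existence is decided by the amount of white noise in the data. Stability in all models requires the symmetry demanded by the time-reversal game, which the uncorrected chain attains only for Gaussian data.

Our result concerns the worst feature, and a given architecture may well be stable. We also give no lower bound on the growth rate, which may be tiny when $\sigma$ is small. Quantifying this rate for specific architectures remains open.

## References

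- J.-B. Bardet, N. Gozlan, F. Malrieu, P.-A. Zitt. Functional inequalities for Gaussian convolutions of compactly supported measures: explicit bounds and dimension dependence. *Bernoulli*, 2018.
- Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 1991.
- D. Cordero-Erausquin, A. Figalli. Regularity of monotone transport maps between unbounded domains. *Discrete Contin. Dyn. Syst.*, 2019.
- H. Cramér. Über eine Eigenschaft der normalen Verteilungsfunktion. *Math. Z.*, 1936.
- Y. Du, I. Mordatch. Implicit generation and modeling with energy based models. *NeurIPS*, 2019.
- N. García Trillos, B. Sen. A new perspective on denoising based on optimal transport. arXiv:2312.08135, 2023.
- *Generative energy-based models via attractor modeling.* arXiv:2612.50291.
- P. Glaser, K. H. Huang, A. Gretton. Near-optimality of contrastive divergence algorithms. *NeurIPS*, 2024.
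- G. E. Hinton. Training products of experts by minimizing contrastive divergence. *Neural Computation*, 2002.
- K. Hornik. Approximation capabilities of multilayer feedforward networks. *Neural Networks*, 1991.
- A. Hyvärinen. A noise-corrected Langevin algorithm and sampling by half-denoising. arXiv:2410.05837, 2024.
- B. Jiang, T.-Y. Wu, Y. Jin, W. H. Wong. Convergence of contrastive divergence algorithm in exponential family. *Ann. Statist.*, 2018.
- T. Liang, K. Dharmakeerthi, T. Koriyama. Denoising diffusions with optimal transport: localization, curvature, and multi-scale complexity. arXiv:2411.01629, 2024.
- D. J. C. MacKay. Failures of the one-step learning algorithm. Technical note, 2001.
- R. J. McCann. Existence and uniqueness of monotone measure-preserving maps. *Duke Math. J.*, 1995.
- E. Nijkamp, M. Hill, S.-C. Zhu, Y. N. Wu. Learning non-convergent non-persistent short-run MCMC toward energy-based model. *NeurIPS*, 2019.
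- A. Olmin, J. Lindqvist, L. Svensson, F. Lindsten. On the connection between noise-contrastive estimation and contrastive divergence. arXiv:2402.16688, 2024.
- G. O. Roberts, R. L. Tweedie. Exponential convergence of Langevin distributions and their discrete approximations. *Bernoulli*, 1996.
- I. Sutskever, T. Tieleman. On the convergence properties of contrastive divergence. *AISTATS*, 2010.
- O. Yair, T. Michaeli. Contrastive divergence learning is a time reversal adversarial game. *ICLR*, 2021. arXiv:2012.03295.

## A Nonnegativity Forces Gaussian Decay

*Proof of Lemma 1.* Write $u=u_\omega$ and $\varepsilon=e^{-\sigma^2|\omega|^2/12}$, so that $\|\nabla u\|_\infty\le|\omega|$ and $\|Hu\|_\infty\le\varepsilon^3$. Let $v$ be a feature with $\|v\|_\infty\le1$, and put $w=G_\varepsilon v$. By (1),

$$\|w\|_\infty\le1,\qquad\|\nabla w\|_\infty\le\varepsilon^{-1},\qquad\|H(v-w)\|_\infty\le\varepsilon\,\mathbb E|Z|\,\|\nabla Hv\|_\infty\le C\varepsilon.$$

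The symmetric part of $\beta$ is positive semidefinite, so it obeys the Cauchy-Schwarz inequality:

$$|\beta(u,w)+\beta(w,u)|\le2\sqrt{\beta(u,u)\beta(w,w)}\le C\sqrt{|\omega|\varepsilon^3\cdot\varepsilon^{-1}}.$$

Also, (4) gives $|\beta(w,u)|\le C\varepsilon^2$ and $|\beta(u,v-w)|\le C|\omega|\varepsilon$. Adding the three bounds yields $|\beta(u,v)|\le C(1+|\omega|)\varepsilon$, which has Gaussian decay. ∎

## B Reducing Multiple Steps to One

*Proof of Lemma 2.* For $k=1$ there is nothing to prove, so let $p$ be sub-Gaussian. Put

$$K=\{x:|x|\le R,\ |T(x)|\le R\}.$$

Since $T(X_0)=\mathbb E[X_1\mid X_0]$, Jensen's and Markov's inequalities give $p(K^c)\le Ce^{-bR^2}$. Fix $R_0$ such that $K$ has volume at least one for $R\ge R_0$, and let $m$ be the uniform distribution on $K$. Between points of $K$, the transition density is at least $\kappa=(2\pi\sigma^2)^{-d/2}e^{-2R^2/\sigma^2}$. Thus $Q(x,\cdot)\ge\kappa m$ for $x\in K$, and in particular $\kappa\le1$. By induction, every finite positive measure $\lambda$ satisfies

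$$\lambda Q^j\ge\kappa^j\lambda(K)\,m,\qquad j\ge1. \tag{5}$$

Let $\nu^+-\nu^-$ be the Jordan decomposition of $\nu=\nu_{u_\omega}$. Put $\varepsilon=\|\nu S\|$ and $a=\nu^+(K)$, and suppose that $a>\varepsilon$. Since $(\nu^+S)(K)\ge a$, we have $(\nu^-S)(K)\ge a-\varepsilon$. So $(\nu^-Q^j)(K)\ge(a-\varepsilon)/k$ for some $0\le j<k$. By (5), both $\nu^+Q^k$ and $\nu^-Q^k$ dominate $\kappa^k(a-\varepsilon)m/k$. This common part cancels, so

$$\|\nu Q^k\|\le\|\nu\|-2\kappa^k(a-\varepsilon)/k.$$

On the other hand, $\|\nu-\nu Q^k\|=\|\nu S(I-Q)\|\le2\varepsilon$. Hence $a\le(1+k\kappa^{-k})\varepsilon$, which is also true when $a\le\varepsilon$. The same bound holds for $\nu^-(K)$. Bounding $|\nu|(K^c)$ by (3), we obtain

$$\|\nu\|\le Ce^{2kR^2/\sigma^2}\varepsilon+C|\omega|e^{-bR^2/2}.$$

Take $R^2=R_0^2+\delta|\omega|^2$. For a sufficiently small $\delta>0$, both terms have Gaussian decay. ∎

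## C Gaussian Decay Forces an Affine Drift

As in the classical characterization of the Gaussian by Cramér (1936), the last step of the proof bounds the growth of an entire function that has no zeros.

*Proof of Lemma 3.* Fix a point $x_0$ and a unit vector $\xi$. We show that the continuous function $t(s)=\xi\cdot T(x_0+s\xi)$ is affine. We may assume that it is not constant.

**Step 1: a family of entire functions.** For a Laurent polynomial $P(z)=\sum_{j\ne0}a_jz^j$ with no constant term, put

$$w_P(x)=\sum_{j\neq0}a_j\frac{e^{hj^2}}{ij}e^{ij\,\xi\cdot x},\qquad f_P(x)=p(x)\,P\big(e^{i\xi\cdot T(x)}\big).$$

Let $\mathcal P$ be the set of such $P$ with $w_P\in W$. It is a subspace of finite codimension in the space of all Laurent polynomials. Since $\nabla Gw_P(y)=P(e^{i\xi\cdot y})\,\xi$, equation (2) gives

$$\nu_{e_\omega}(w_P)=ih\,(\omega\cdot\xi)\int e^{i\omega\cdot x}f_P(x)\,dx.$$

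For $P\in\mathcal P$, the Fourier transform of the distribution $\partial_\xi f_P$ is therefore bounded by $C_Pe^{-c|\omega|^2}$. By Fourier inversion, $\partial_\xi f_P$ is the restriction of an entire function $D_P$ on $\mathbb C^d$ with $|D_P(z)|\le C_Pe^{|\operatorname{Im}z|^2/(4c)}$. As $f_P$ is continuous, mollification shows that

$$f_P(x_0+s\xi)=f_P(x_0)+\int_0^sD_P(x_0+r\xi)\,dr$$

for all real $s$. The right side is entire in $s$, and we denote it by $f_P(s)$.

Because $p=\mu*\mathcal N(0,\sigma^2I)$, the function $p(s)=p(x_0+s\xi)$ is also entire. It is positive on the real axis and bounded by $Ce^{|s|^2/(2\sigma^2)}$. Hence there is a constant $L$, *independent of $P$*, such that

$$|p(s)|+|f_P(s)|\le C_Pe^{L|s|^2},\qquad s\in\mathbb C,\ P\in\mathcal P. \tag{6}$$

**Step 2: meromorphic continuation.** Let $\zeta(s)=e^{it(s)}$ for real $s$. By finite codimension, there is $P\ne0$ such that both $P$ and $zP$ belong to $\mathcal P$. Since $\zeta$ takes infinitely many values, $f_P(s)$ is not identically zero. So $\zeta=f_{zP}/f_P$ extends meromorphically to $\mathbb C$. By the identity theorem, $f_P=p\,P(\zeta)$ holds on $\mathbb C$ for every $P\in\mathcal P$.

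**Step 3: no zeros or poles.** Let $N\ge1$. By finite codimension again, $\mathcal P$ contains a nonzero $P_+$ whose exponents are all at least $N$, and a nonzero $P_-$ whose exponents are all at most $-N$. Considering large and small $|z|$ shows that

$$|z|^N+|z|^{-N}\le C_N\big(1+|P_+(z)|+|P_-(z)|\big),\qquad z\ne0.$$

Substitute $z=\zeta(s)$, multiply by $|p(s)|$, and use (6). Away from the zeros and poles of $\zeta$, this gives

$$|p(s)|\big(|\zeta(s)|^N+|\zeta(s)|^{-N}\big)\le C_Ne^{L|s|^2}. \tag{7}$$

A zero or pole of $\zeta$ would violate (7) once $N$ exceeds the order of vanishing of $p$ at that point. Hence $\zeta=e^{i\tau}$ for an entire function $\tau$. Since $t$ is continuous, we can choose $\tau=t$ on the real axis.

**Step 4: growth.** Taking logarithms in (7) gives

$$\log|p(s)|+N|\operatorname{Im}\tau(s)|\le\log C_N+L|s|^2.$$

By Jensen's formula, the mean of $\log|p|$ on the circle $|s|=r$ is at least $\log p(x_0)$. So the mean of $|\operatorname{Im}\tau|$ on this circle is at most $(Lr^2+C_N')/N$. For $j\geq 1$, the Taylor coefficients of $\tau$ therefore satisfy

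$$|\tau_j|\,r^j=\Big|\frac1\pi\int_0^{2\pi}\operatorname{Im}\tau(re^{i\alpha})\,e^{-ij\alpha}\,d\alpha\Big|\le\frac{2(Lr^2+C_N')}{N}.$$

Letting $r\to\infty$ gives $\tau_j=0$ for $j\ge3$ and $|\tau_2|\le2L/N$. Letting $N\to\infty$ then gives $\tau_2=0$. Thus $t$ is affine.

We have shown that $|x|^2/2-hU$, whose gradient is $T$, is a polynomial of degree at most two on every line. Its third distributional derivative in every direction is therefore zero. By polarization all its third derivatives vanish, and so $T$ is affine. ∎

## D Affine Drifts and Gaussian Data

*Proof of Lemma 4.* Write $T(x)=Ax+b$. The matrix $A$ is symmetric because $T$ is a gradient. Stationarity gives

$$\hat p(\xi)=e^{ib\cdot\xi-h|\xi|^2}\,\hat p(A\xi).$$

Suppose that a unit eigenvector $\xi$ had an eigenvalue of modulus at least one. Iterating would give $|\hat p(s\xi)|\le e^{-jhs^2}$ for all $j$, contradicting the continuity of $\hat p$ at zero. So $\|A\|<1$. Iterating now gives $\hat p(\xi)=\exp\sum_{j\ge0}(ib\cdot A^j\xi-h|A^j\xi|^2)$, which is Gaussian. ∎

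*Proof of Observation 5.* Clearly 1 implies 2. Since $U_*$ is smooth, 2 implies 4 by Observation 4.

Assume 3. By stationarity, $(X_0,X_1)$ and $(X_1,X_0)$ have the same law. Taking logarithms of their continuous densities gives

$$y\cdot T(x)-x\cdot T(y)=r(x)-r(y)$$

for some function $r$. Setting $y=0$ yields $r(x)-r(0)=-x\cdot T(0)$, and hence $y\cdot(T(x)-T(0))=x\cdot(T(y)-T(0))$. The right side is linear in $x$ for every $y$. So $T$ is affine, and 4 follows from Lemma 4.

Finally, assume 4. After a translation and a rotation, $p=\mathcal N(0,\operatorname{diag}(s_i^2))$ with every $s_i>\sigma$. The Brenier map is $T(x)=(a_ix_i)_i$, where $a_i=\sqrt{1-\sigma^2/s_i^2}\in(0,1)$. By Mehler's formula, $Q$ is diagonal in the Hermite basis of $L^2(p)$, with positive eigenvalues $\prod_ia_i^{n_i}$. In particular $Q$ is self-adjoint, which gives 3. Since $\partial_iQv=a_iQ\partial_iv$, equation (2) gives

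$$B(u,v)=h\sum_{j=0}^{k-1}\sum_{i=1}^da_i^j\,\langle\partial_iu,Q^{j+1}\partial_iv\rangle_{L^2(p)}.$$

This form is symmetric, and it is positive on nonconstant features. Thus $M$ is positive definite in every model, and all eigenvalues of $-\Lambda M$ are negative. This proves 1. ∎
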